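\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{notation}{Notation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\proj}{proj}

\title{A short convergence proof for stochastic gradient descent with a learned scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Armstrong, Buescu, Dalby and Hobbs solve a family of pension investment problems in one training run by dividing the loss by a parameter-dependent scale, which is estimated during training. They prove that stochastic gradient descent converges under such a scale, and that a cascade of moment estimators learns it. We give a short proof of both statements. Every update is bounded by viewing it as the midpoint of two simpler updates, and the whole cascade is then controlled by one induction on time. The resulting bounds imply the original ones and hold for larger step sizes.
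\end{abstract}

\section*{Introduction}

Dividing a loss by a positive constant leaves its minimisers in place but changes the length of every gradient step. This freedom is useful when one model must solve many problems whose gradients have very different sizes. Armstrong, Buescu, Dalby and Hobbs \cite{ABDH} use it to learn optimal pension strategies across a range of investor preferences. They divide each sampled loss by a conditional standard deviation, which they estimate alongside the strategy.

Their convergence result has two parts. Theorem 2.3 of \cite{ABDH} bounds the error of stochastic gradient descent (SGD) under any adapted scale confined to a fixed positive interval. Theorem 2.5 of \cite{ABDH} bounds the error of a cascade of $J$ estimators, each of which averages the squared residual of its predecessor. The aim of this paper is to prove both parts with as little machinery as possible.

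Most of the work in \cite{ABDH} goes into the cascade. One-step estimates are derived from the strong convexity and variance transfer lemmas of \cite{handbook}, separately for the first component and for the others. An induction on the depth then substitutes the bounds for earlier components into the recursion for the next. This produces three convolution sums and three recurrences for the constants.

We replace this with two observations. First, a noisy step is the midpoint of a doubled step along the drift and a doubled step along the noise. For each estimator the doubled drift step is a convex combination, so its one-step estimate needs only the convexity of the squared norm. Second, the errors of all the components stay below geometrically increasing multiples of one scalar sequence, and this can be checked one time step at a time. No recursion has to be unrolled. The first observation also proves the theorem on scaled SGD, although the saving there is smaller because the original proof is already short.

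The tools are familiar ones. Measuring gradient noise at the optimum follows Bach and Moulines \cite{BM}. Our midpoint bound is a rearrangement of the splitting that Needell, Srebro and Ward \cite{NSW} combine with co-coercivity, and our treatment of the main iteration adapts their argument to a moving scale. Sharper constants for unscaled SGD are given in \cite{CKPG}. A one-step estimate of the same type as ours for a running average appears in \cite[Lemma 2]{WFL}. Comparison with a suitably chosen positive vector is a standard device for monotone systems, see for example \cite{DRW}. General systems of coupled stochastic approximations are studied in \cite{SC,HWML}. Those results allow feedback in both directions, but they use different assumptions and do not give the bound considered here. Our contribution is the short route to the theorems of \cite{ABDH}, whose proofs are the only earlier ones we know of.

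Like the original theorems, ours concern an abstract SGD algorithm rather than a neural network. We do not discuss the duality scheme that \cite{ABDH} uses to validate its numerical results.

Section \ref{sec:problem} sets out the problem. Section \ref{sec:convergence} gives the midpoint bound, states the two theorems and combines them. Section \ref{sec:conclusions} concludes, and the theorems are proved in the appendices.

\section{The Scaled Problem and its Assumptions}\label{sec:problem}

\subsection{The Minimisation Problem}

A sample $\omega=(\omega^M,\omega^A)$ consists of a market scenario and a value of the preference parameters. Its law is arbitrary. The empirical loss of \cite{ABDH} corresponds to the uniform law on $N$ samples. Each sample has a loss $L_\omega:\R^d\to\R$. For a measurable scale $\lambda$ with values in $[\lmin,\lmax]\subset(0,\infty)$ we put
\[
L(x):=\E[L_\omega(x)],\qquad L_\lambda(x):=\E\big[L_\omega(x)/\lambda(\omega^A)\big],
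\]
and take these to be finite. As in \cite{ABDH}, we assume the following.
\begin{enumerate}[label=(A\arabic*)]
\item Each $L_\omega$ is convex and has an $\ell_{\max}$-Lipschitz gradient.
\item A single point $x^*$ minimises $L$ and every $L_\lambda$ used by the algorithm, and $\sigma_L^*:=\E\|\nabla L_\omega(x^*)\|^2<\infty$.
\end{enumerate}
The bound $\|\nabla L_\omega(x)\|\le\|\nabla L_\omega(x^*)\|+\ell_{\max}\|x-x^*\|$ justifies differentiation under the expectation, so
\begin{equation}\label{eq:stationary}
\E[\nabla L_\omega(x^*)]=0,\qquad \E\big[\nabla L_\omega(x^*)/\lambda(\omega^A)\big]=0.
\end{equation}
In particular $\sigma_L^*$ is the variance of the gradient at the optimum.

We use two textbook facts. The Euclidean projection $\proj_{\mathcal C}$ onto a closed convex set $\mathcal C$ is $1$-Lipschitz. A convex function $f$ on $\R^d$ with an $\ell$-Lipschitz gradient satisfies the co-coercivity inequality \cite[Theorem 2.1.5]{Nesterov}
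\begin{equation}\label{eq:coco}
\|\nabla f(x)-\nabla f(y)\|^2\le \ell\,\langle\nabla f(x)-\nabla f(y),\,x-y\rangle .
\end{equation}

\subsection{The Scaled Iteration}

Let $\F^k$ be the information available before iteration $k$, and write $\E_k$ for the corresponding conditional expectation. The scale $\lambda^k$ is an $\F^k$-measurable function of the parameters, with values in $[\lmin,\lmax]$. The sample $\omega_k$ is independent of $\F^k$. From a deterministic starting point $x^0$ we iterate
\begin{equation}\label{eq:sgd}
x^{k+1}=\proj_{\mathcal X}\Big(x^k-\frac{\gamma}{\lambda^k(\omega^A_k)}\nabla L_{\omega_k}(x^k)\Big),
\end{equation}
where $\mathcal X$ is a closed convex set containing $x^0$ and $x^*$. Taking $\mathcal X=\R^d$ gives the update of \cite{ABDH}, while a compact $\mathcal X$ enforces the boundedness of controls that is assumed there for the cascade. The gradient bound above shows inductively that each $x^k$ is square integrable.

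\begin{remark}[The common minimiser]
Assumption (A2) is not repeated in the statement of \cite[Theorem 2.3]{ABDH}. It comes from equations (7) and (8) of that paper, which take $x^*$ to be optimal for each parameter value, and it is the first step of the proof given there. It cannot be dropped. Take the losses $(x-1)^2/2$ and $(x+1)^2/2$ with equal probability, give them scales $1$ and $2$, and let $\mathcal X=\R$ and $x^0=1/3$. Then $x^*=0$ but $\E[x^k]=1/3$ for all $k$. The left side of \eqref{eq:main} below is therefore at least $1/18$, while the right side tends to $4\gamma$.
\end{remark}

\section{Convergence of the Scaled Algorithm}\label{sec:convergence}

\subsection{Splitting a Noisy Step}

Every update in this paper adds a drift $u$ and a centred noise $\xi$ to the current point and then projects. The following bound separates the two.

\begin{lemma}[Midpoint Bound]\label{lem:mid}
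Let $\mathcal C$ be closed and convex. Let $z,z^*,u,\xi$ be square-integrable random vectors with $z^*\in\mathcal C$, and put $h:=z-z^*$. If $\E\langle h,\xi\rangle=0$, then
\[
\E\|\proj_{\mathcal C}(z+u+\xi)-z^*\|^2\le \tfrac12\E\|h\|^2+\tfrac12\E\|h+2u\|^2+2\,\E\|\xi\|^2 .
\]
\end{lemma}
\begin{proof}
The projection fixes $z^*$, so the left side is at most $\E\|h+u+\xi\|^2$. The vector $h+u+\xi$ is the midpoint of $h+2u$ and $h+2\xi$. Now use the convexity of $\|\cdot\|^2$ and the identity $\E\|h+2\xi\|^2=\E\|h\|^2+4\E\|\xi\|^2$.
\end{proof}

\subsection{Convergence Under a Moving Scale}

\begin{theorem}[Scaled SGD]\label{thm:main}
Assume (A1) and (A2), and let $0<\gamma\le\lmin/(2\ell_{\max})$. For every $K\ge1$, the average $\bar x^K:=\frac1K\sum_{k=0}^{K-1}x^k$ of the iterates \eqref{eq:sgd} satisfies
\begin{equation}\label{eq:main}
\E\big[L(\bar x^K)-\inf L\big]\le\lmax\left(\frac{\|x^0-x^*\|^2}{\gamma K}+\frac{2\gamma\sigma_L^*}{\lmin^2}\right).
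\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

This is the bound of \cite[Theorem 2.3]{ABDH}, where the step size is restricted to $\gamma\le\lmin/(4\ell_{\max})$.

\subsection{Learning the Conditional Moments}

Let $Y_\omega(x)\in\R^n$ be the quantity whose spread determines the scale. In \cite{ABDH} it is the loss or its gradient. Fix $J\ge2$ and define
\[
T_1^*:=Y_\omega(x^*),\qquad m_j^*:=\E[T_j^*\mid\omega^A],\qquad T_{j+1}^*:=\|T_j^*-m_j^*\|^2 .
\]
Thus $m_1^*$ is a conditional mean and $m_2^*$ a conditional variance. These are estimated at each parameter value, so we fix a value of $\omega^A$ and draw samples from the law conditional on it. Remark \ref{rem:average} treats averages over $\omega^A$.

At iteration $k$ a sample $\omega$, independent of $\F^k$, gives the targets
\[
T_1^k:=Y_\omega(x^k),\qquad T_{j+1}^k:=\|T_j^k-m_j^k\|^2 ,
\]
and the estimates are updated by
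\begin{equation}\label{eq:cascade}
m_j^{k+1}=\proj_{\mathcal M_j}\big(m_j^k+2\gamma(T_j^k-m_j^k)\big),\qquad 1\le j\le J.
\end{equation}
Whenever $T_j^k$ and $T_j^*$ appear together, they are evaluated at the same sample. We keep the standing assumptions of \cite{ABDH}: each $\mathcal M_j$ is a compact convex set containing $m_j^*$ and the deterministic initial value $m_j^0$, and the controls $x^k$ lie in a fixed compact set. Otherwise $(x^k)$ may be any adapted sequence.

\begin{notation}
Following \cite{ABDH}, we write
\begin{align*}
e_j^k&:=\E\|m_j^k-m_j^*\|^2, & E_x^k&:=\E\|x^k-x^*\|^2,\\
\sigma_j^*&:=4\,\E\|T_j^*-m_j^*\|^2, & \Sigma_j^*&:=\max_{l\le j}\sigma_l^*,\\
a_j&:=2-\frac{j-1}{J-1}, & \Theta_j^0&:=\sum_{l\le j}e_l^0,\\
B_j^k&:=-2(T_j^k-T_j^*), & S_{x,(j)}^k&:=\sum_{s=0}^{k-1}(1-a_j\gamma)^{k-1-s}E_x^s .
\end{align*}
\end{notation}

\begin{theorem}[The $J$-component Cascade]\label{thm:cascade}
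Suppose that
\begin{enumerate}
\item each $Y_\omega$ is Lipschitz with constant $C_Y$;
\item $\E\|Y_\omega(x^*)\|^{2^J}<\infty$;
\item $0<\gamma\le\frac14$.
\end{enumerate}
Then there is a constant $C_B>0$, independent of $\gamma$, such that for all $j\le J$ and $k\ge0$
\begin{equation}\label{eq:bias}
\E\|B_j^k\|^2\le C_B\Big(\sum_{l<j}e_l^k+E_x^k\Big).
\end{equation}
Given any constant with this property, put $q_1:=1$ and $q_j:=1+\frac{(J-1)C_B}{2(j-1)}$ for $j\ge2$. Then for all $j\le J$ and $k\ge0$
\begin{equation}\label{eq:ours}
e_j^k\le q_j^{\,j-1}\Big[(1-a_j\gamma)^k\Theta_j^0+2\gamma\Sigma_j^*+\tfrac12C_B\gamma S_{x,(j)}^k\Big].
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:cascade}.
\end{proof}

Since $q_j\le\Pi:=1+J(J-1)C_B$, the bound \eqref{eq:ours} implies
\begin{equation}\label{eq:theirs}
e_j^k\le \Pi^{j-1}\Big[(1-a_j\gamma)^k\Theta_j^0+4\gamma\Sigma_j^*+JC_B\gamma S_{x,(j)}^k\Big].
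\end{equation}
This is the conclusion of \cite[Theorem 2.5]{ABDH}, with the same $C_B$, where it is proved for $\gamma\le\frac1{16}$. At the last component the prefactor falls from $(1+J(J-1)C_B)^{J-1}$ to $(1+C_B/2)^{J-1}$.

\begin{remark}[Averaging over the parameters]\label{rem:average}
One may instead let $\omega^A$ be random and $\F^0$-measurable, with the same sets $\mathcal M_j$ for all its values, and let every expectation in the notation above average over it. The deduction of \eqref{eq:ours} from \eqref{eq:bias} is unchanged. So is the proof of \eqref{eq:bias}, provided the moment in hypothesis 2 is bounded uniformly in $\omega^A$. This is automatic for a finite sample. Appendix \ref{app:average} shows that \eqref{eq:theirs} holds for a suitable constant even if only the averaged moment is finite.
\end{remark}

\subsection{Running the Two Procedures Together}

The algorithm of \cite{ABDH} takes $J=2$ and feeds the estimated standard deviation back into \eqref{eq:sgd}. As observed there, this causes no circularity, because the main iteration needs only the bounds on the scale.

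\begin{corollary}[The Coupled Procedure]\label{cor:coupled}
Let the hypotheses of both theorems hold, with $J=2$, $\mathcal X$ compact, $\mathcal M_2=[\lmin^2,\lmax^2]$ and $\lambda^k=\sqrt{m_2^k}$. Suppose that $L$ is $\mu$-strongly convex, and put $\lambda^*:=\sqrt{m_2^*}$ and $\kappa:=2\lmax\sigma_L^*/(\mu\lmin^2)$. Then $\limsup_k E_x^k\le\kappa\gamma$ and, at each parameter value,
\[
\limsup_{k\to\infty}\E|\lambda^k-\lambda^*|^2\le\frac{(1+C_B/2)(2\Sigma_2^*+C_B\kappa/2)}{4\lmin^2}\,\gamma .
\]
\end{corollary}
\begin{proof}
Strong convexity gives $\langle\nabla L(x),x-x^*\rangle\ge\mu\|x-x^*\|^2$. The one-step estimate \eqref{eq:stepx} of Appendix \ref{app:main} then becomes
\[
E_x^{k+1}\le(1-\gamma\mu/\lmax)E_x^k+2\gamma^2\sigma_L^*/\lmin^2,
\]
where $\gamma\mu/\lmax\le\frac12$. This proves the first claim. As $a_2=1$, it follows that $\limsup_k\gamma S^k_{x,(2)}\le\kappa\gamma$. Now apply \eqref{eq:ours} and $|\lambda^k-\lambda^*|\le|m_2^k-m_2^*|/(2\lmin)$.
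\end{proof}

\section{Conclusions}\label{sec:conclusions}

Both convergence theorems of \cite{ABDH} follow from one midpoint bound. The main iteration also needs co-coercivity and a telescoping sum. The cascade also needs the mean value inequality and an induction on time. The decreasing rates $a_j$ have a simple role in this argument: component $j$ gives up $2-a_j$ of its contraction rate to pay for the errors of the components before it.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix $k$ and put
\[
h:=x^k-x^*,\qquad \eta:=\gamma/\lambda^k(\omega_k^A),\qquad \Delta:=\nabla L_{\omega_k}(x^k)-\nabla L_{\omega_k}(x^*).
\]
The step in \eqref{eq:sgd} is the sum of $u:=-\eta\Delta$ and $\xi:=-\eta\nabla L_{\omega_k}(x^*)$. By \eqref{eq:stationary} we have $\E_k\xi=0$ and $\E_k\Delta=\nabla L(x^k)$. Also $\E\|\xi\|^2\le\gamma^2\sigma_L^*/\lmin^2$.

Co-coercivity gives $0\le\|\Delta\|^2\le\ell_{\max}\langle\Delta,h\rangle$. Since $\gamma/\lmax\le\eta\le1/(2\ell_{\max})$,
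\[
\|h+2u\|^2\le\|h\|^2-4\eta(1-\eta\ell_{\max})\langle\Delta,h\rangle\le\|h\|^2-\frac{2\gamma}{\lmax}\langle\Delta,h\rangle .
\]
Lemma \ref{lem:mid} therefore yields
\begin{equation}\label{eq:stepx}
E_x^{k+1}\le E_x^k-\frac{\gamma}{\lmax}\,\E\langle\nabla L(x^k),x^k-x^*\rangle+\frac{2\gamma^2\sigma_L^*}{\lmin^2}.
\end{equation}
By convexity the inner product is at least $L(x^k)-\inf L$. Sum over $0\le k<K$, multiply by $\lmax/(\gamma K)$ and use $L(\bar x^K)\le\frac1K\sum_{k<K}L(x^k)$ to obtain \eqref{eq:main}. \qed

\section{Proof of Theorem \ref{thm:cascade}}\label{app:cascade}

\paragraph{The bias.}
The bound \eqref{eq:bias} is Lemma C.1 of \cite{ABDH}. We reprove it, using the mean value inequality in place of the iterated product estimate given there. Define $P_1(y,m):=y$ and $P_{j+1}(y,m):=\|P_j(y,m)-m_j\|^2$. Then $P_j$ is a polynomial map of degree $2^{j-1}$ in $(y,m_1,\dots,m_{j-1})$, and
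\[
T_j^k=P_j(Y_\omega(x^k),m^k),\qquad T_j^*=P_j(Y_\omega(x^*),m^*).
\]
In particular hypothesis 2 makes each $T_j^*$ with $j\le J$ square integrable. The two arguments of $P_j$ are at distance at most $\max(1,C_Y)\,r$, where
\[
r^2:=\|x^k-x^*\|^2+\sum_{l<j}\|m_l^k-m_l^*\|^2 .
\]
Both $r$ and $m^*$ are bounded, so the segment joining the arguments lies within distance $\|Y_\omega(x^*)\|+\mathrm{const}$ of the origin. The derivative of $P_j$ has degree $2^{j-1}-1$. Hence, for a constant $c$ independent of $k$ and $\gamma$,
\begin{equation}\label{eq:mvt}
\|T_j^k-T_j^*\|\le c\,\big(1+\|Y_\omega(x^*)\|\big)^{2^{j-1}-1}\,r .
\end{equation}
Square this and take expectations. As $r$ is $\F^k$-measurable and $\omega$ is independent of $\F^k$, hypothesis 2 gives \eqref{eq:bias}.

\paragraph{One step.}
Put $h:=m_j^k-m_j^*$ and $b:=T_j^k-T_j^*=-\frac12B_j^k$. The step in \eqref{eq:cascade} is the sum of $u:=2\gamma(b-h)$ and $\xi:=2\gamma(T_j^*-m_j^*)$. Here $\E_k\xi=0$ and $\E\|\xi\|^2=\gamma^2\sigma_j^*$. Since $4\gamma\le1$, convexity gives
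\[
\|h+2u\|^2=\|(1-4\gamma)h+4\gamma b\|^2\le(1-4\gamma)\|h\|^2+4\gamma\|b\|^2 .
\]
Lemma \ref{lem:mid} and \eqref{eq:bias} now show that, for every component,
\begin{equation}\label{eq:stepm}
e_j^{k+1}\le(1-2\gamma)e_j^k+2\gamma^2\sigma_j^*+\tfrac12C_B\gamma\Big(\sum_{l<j}e_l^k+E_x^k\Big).
\end{equation}

\paragraph{Induction on time.}
Fix $j$, write $a:=a_j\in[1,2]$ and $q:=q_j\ge1$, and let $R^k\ge0$ be the square bracket in \eqref{eq:ours}. Directly from its definition,
\begin{equation}\label{eq:R}
R^{k+1}=(1-a\gamma)R^k+2a\gamma^2\Sigma_j^*+\tfrac12C_B\gamma E_x^k .
\end{equation}
For $j\ge2$ we have $\frac12C_B=(2-a)(q-1)$. Summing a geometric series gives
\begin{equation}\label{eq:geom}
\tfrac12C_B\sum_{i=1}^{l-1}q^{i-1}\le(2-a)\,q^{l-1}\qquad(1\le l\le j),
\end{equation}
and this also holds for $j=1$, when the sum is empty.

We claim that $e_l^k\le q^{l-1}R^k$ for all $l\le j$ and all $k$. For $k=0$ this follows from $e_l^0\le\Theta_j^0\le R^0$. If it holds at time $k$, then \eqref{eq:stepm}, \eqref{eq:geom} and \eqref{eq:R} give
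\begin{align*}
e_l^{k+1}&\le\big[(1-2\gamma)+(2-a)\gamma\big]q^{l-1}R^k+2\gamma^2\Sigma_j^*+\tfrac12C_B\gamma E_x^k\\
&\le q^{l-1}R^{k+1}.
\end{align*}
The case $l=j$ of the claim is \eqref{eq:ours}. \qed

\section{The Cascade Under an Averaged Moment Bound}\label{app:average}

This appendix is needed only for the last sentence of Remark \ref{rem:average}. Let $\omega^A$ be random and assume hypothesis 2 only on average. The pointwise bound \eqref{eq:mvt} still holds, and for $j=1$ it gives \eqref{eq:stepm} as before.

For $j\ge2$, keep $h$, $b$ and $r$ as above, put $Z:=T_j^*-m_j^*$, and let $D>0$ be an upper bound for $r$. Since $m^*$ is bounded, $Z$ equals $\|Y_\omega(x^*)\|^{2^{j-1}}$ plus terms of lower degree with bounded coefficients. It therefore grows faster than the coefficient of $r$ in \eqref{eq:mvt}, and so
\[
|b|\le r\big(c_1+|Z|/(3D)\big)
\]
for a constant $c_1$. As $T_j^*\ge0$, we have $\E_k|Z|\le2m_j^*$, which is bounded. Consequently, for a constant $c_2$,
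\[
|\E_kb|\le c_2r,\qquad |Z+b|^2\le\big(\tfrac43|Z|+c_1r\big)^2\le2|Z|^2+9c_1^2r^2 .
\]
Repeat the one-step argument with $u:=2\gamma(\E_kb-h)$ and $\xi:=2\gamma(Z+b-\E_kb)$. We have $\E_k\xi=0$ and $\E|\xi|^2\le4\gamma^2\E|Z+b|^2$, so
\[
e_j^{k+1}\le(1-2\gamma)e_j^k+4\gamma^2\sigma_j^*+\gamma\,(2c_2^2+72\gamma c_1^2)\,\E[r^2].
\]
This is \eqref{eq:stepm} with $2\sigma_j^*$ in place of $\sigma_j^*$, and with $C_B$ a sufficiently large constant independent of $\gamma$. The induction on time gives \eqref{eq:ours} with $4\gamma\Sigma_j^*$ in place of $2\gamma\Sigma_j^*$, which still implies \eqref{eq:theirs}. \qed

\end{document}
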